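# Witnesses and the Generic Identification of Quantum Causal Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

### Abstract

For classical models with latent confounders, a graphical criterion decides which causal effects can be computed from observations. For quantum models observed through projective measurements, the known graphical conditions are sufficient only and cover particular shapes. We give a necessary and sufficient criterion for generic identifiability in the quantum models of Barrett, Friend, and Kissinger, extended by latent confounders. The graph and the dimensions of its non-latent wires are known. The common-cause maps are unknown, and each is assumed to discard a nontrivial subsystem. Under these assumptions, an interventional query is identified either at almost every model or at almost none, according to the outcome of a vertex-deletion procedure on the graph. The procedure expresses a mechanism that passive classical observation lacks: when a locus has a child outside its district, projective measurements at the locus can replace arbitrary interventions. In particular, the entire comb is generically identifiable exactly when every locus with children has one outside its district. For effects on a single outcome, the criterion is strictly more permissive than the classical one, and deciding it is NP-complete.

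**2012 ACM Subject Classification** Computing methodologies → Causal reasoning and diagnostics; Theory of computation → Quantum information theory

**Keywords and phrases** causal identification, latent confounders, quantum combs, projective measurements, NP-completeness

## 1 Introduction

Causal identification asks whether a graph and observational data together determine the result of an intervention. The difficulty comes from latent confounders. In the classical case the question has a complete answer: an effect is identifiable unless the graph contains an obstruction called a *hedge*, and this can be tested in polynomial time [17, 16, 10]. The smallest hedge is the *bow*, in which a treatment both influences an outcome and shares a latent cause with it.

The quantum theory is less complete. Ried et al. [15] showed that projective measurements can distinguish cause from common cause in certain two-system scenarios, and later work has studied what such data reveal about causal order [12, 9]. Friend and Kissinger [8] proved a front-door theorem and a generalization for a single intervention, in a framework that does not express complete common causes. Barrett, Friend, and Kissinger [2], building on [4, 1, 3], supplied that ingredient. In their models, an unknown autonomous channel distributes the system at each locus among its children. They proved identifiability for a three-vertex graph without latent confounders, and their paper is our starting point.

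This paper treats complete common causes and latent confounders together, on arbitrary graphs. The two interact in a way that the classical theory does not suggest. Give the treatment in a bow one more child, which need have no connection to the outcome. Classically this changes nothing. In the quantum case it makes the whole data-generating process generically identifiable. Projective statistics determine the sum of the responses to an operation and to its time reverse, and the extra child tells the two terms apart. We call such a child a *witness*.

Our main result, Theorem 9, says that repeated use of witnesses accounts for all generic identification. If the resulting graphical criterion holds, the query is determined by the data at almost every model. If it fails, the query is undetermined at almost every model, even when the common-cause maps are revealed. One witness can confound another, so witnesses must be chosen jointly, and deciding the criterion is NP-complete (Theorem 12). Hardness was known for classical identification with context-specific independences [18]. Here it arises from the graph alone.

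The theorem concerns exact probabilities and generic models, in the sense familiar from linear structural equations [7]. It therefore complements the results of [8, 2], which hold for every positive model of their particular shapes. We assume that latent systems have no parents, that the dimensions of the other wires are known, and that every common-cause map discards a nontrivial factor. Example 13 shows that the last assumption cannot simply be dropped.

After defining the models and the identification problem, we introduce witnesses and state the results. The proof of the main theorem is in the appendices.

## 2 Quantum causal models with latent confounders

Let $G$ be a finite graph on a vertex set $V$, with arrows $u\to v$ that form no directed cycle and with bidirected edges $u\leftrightarrow v$. Vertices joined by a bidirected edge are *siblings*. The *districts* of a set $U\subseteq V$ are its connected components under the bidirected edges within $U$, and $U$ is *connected* if it has exactly one district. We write $\mathrm{pa}(U)$ for the set of vertices with an arrow into $U$. This set may meet $U$.

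▶ **Definition 1.** *A* type *assigns finite-dimensional Hilbert spaces $H_e$ to the arrows and $H_v,J_v$ to the vertices, with $\dim H_v=\dim J_v\prod_{e\text{ out of }v}\dim H_e$. A* model *of this type consists of:*

- *for each $v$, a* common-cause map*, given by a unitary $H_v\cong J_v\otimes\bigotimes_{e\text{ out of }v}H_e$ followed by discarding $J_v$;*
- *finitely many independent finite-dimensional* latent states*, each shared by a set of pairwise siblings;*
- *for each $v$, a* mechanism*, which is a channel from the arrows into $v$ and the latent shares of $v$ to $H_v$.*

*The model is* strictly positive *if every mechanism has full Choi rank.*

These maps compose to a comb with one intervention locus of type $H_v$ between the mechanism and the common-cause map of each $v$. In the language of [2], this is a $(\mathbf{CPM},\mathbf{Unitary}_\bullet)$-valued Markovian model with additional root vertices that are never probed.

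Write $L(H)$ for the algebra of operators on $H$ and $\mathcal L(H)$ for the real space of Hermitian ones. Write $\tau$ for the trace normalized by $\tau(1)=1$, with a subscript for a normalized partial trace. We omit identity tensor factors.

A *probe* at $v$ is an element of $\mathcal L(H_v)\otimes\mathcal L(H_v)$, where $a\otimes b$ stands for the map $\rho\mapsto \mathrm{tr}(a\rho)\,b/\dim H_v$. Every branch of an instrument is a probe. The probe $1\otimes1$ discards the system and prepares the maximally mixed state. The identity channel is
$$\mathrm{id}=\sum_\sigma\sigma\otimes\sigma=(\dim H_v)\,\mathsf F,$$
where $\sigma$ runs over a $\tau$-orthonormal basis of $\mathcal L(H_v)$ and $\mathsf F$ is the flip on $H_v\otimes H_v$.

The comb is a multilinear function $W$ of the probes. For $U\subseteq V$, let $Q_U(a)$ be obtained by applying the adjoints of the mechanisms to $\bigotimes_{v\in U}a_v$ and taking the expectation in the latent states. Through the common-cause maps, it is an operator on $\bigotimes_{v\in V}H_v$. Then
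$$W\Big(\bigotimes_v a_v\otimes b_v\Big)=\tau\Big(Q_V(a)\bigotimes_v b_v\Big).\tag{1}$$
Three properties follow directly from Definition 1.

- **(Q1)** $Q_U(a)$ acts only on the factors $H_e$ of arrows with head in $U$.
- **(Q2)** If $a_v=1$, then $Q_U(a)=Q_{U\setminus\{v\}}(a)$. Also $Q_\emptyset=1$.
- **(Q3)** $Q_U(a)=\prod_C Q_C(a)$, where $C$ runs over the districts of $U$.

## 3 Observations and the identification problem

We consider two schemes of observation. In scheme **(P)**, every projective measurement is accessible at every locus, with branches $\rho\mapsto P\rho P$ for projections $P$ of any rank. In scheme **(B)**, only orthonormal basis measurements and the identity instrument are accessible, as in [8] and Example 22 of [2].

The *data* are the joint outcome probabilities for all choices of one accessible instrument per locus. Equivalently, they are the restriction of $W$ to $\bigotimes_v\mathcal P_v$, where $\mathcal P_v$ is the span of the accessible branches (compare [13]). Finitely many measurements therefore suffice to obtain them.

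Call $t\in\mathcal L(H)$ *pure* if it is a rank-one projection rescaled so that $\tau(t)=1$. Let $\Pi_\pm=(1\pm\mathsf F)/2$.

▶ **Proposition 2.** *In scheme (P), $\mathcal P_v$ is the space of symmetric tensors, that is, of Hermitian operators commuting with $\mathsf F$. In scheme (B), it is spanned by $\mathsf F$ and the Hermitian operators supported on $\Pi_+$. In both schemes it contains $1\otimes1$.*

**Proof.** The branch of $P$ is a multiple of $\mathsf F(P\otimes P)$. For orthogonal projections $P,P'$ we have $P\otimes P'+P'\otimes P=(P+P')^{\otimes2}-P^{\otimes2}-P'^{\otimes2}$. By the spectral theorem, the operators $P\otimes P$ span every $h\otimes h$, and hence all symmetric tensors. Multiplication by $\mathsf F$ maps this space onto itself.

In scheme (B), the branches other than the identity are multiples of $t\otimes t$ with $t$ pure. By polarization, these span the Hermitian operators supported on $\Pi_+$. Finally, $1\otimes1=2\Pi_+-\mathsf F$. ◀

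▶ **Definition 3.** *A* query *is a pair $(X,Y)$ of disjoint sets of vertices. Its* value *at a model is the restriction of $W$ to probes $1\otimes b$ at $X$, arbitrary probes at $Y$, and the identity channel elsewhere.*

▶ **Example 4.** The query $(\{x\},\{y\})$ gives the state arriving at $y$ as a function of a state surgically prepared at $x$. The query $(\emptyset,\{x,y\})$ also covers soft interventions at $x$, as does the interventional channel of [8]. The query $(\emptyset,V)$ is the entire comb, which is the target in [2].

▶ **Definition 5.** *A query is* identified at *a model $M$ if every model with the same graph, type, and data gives it the same value. A property holds for* almost every *model if, for each choice of common-cause maps and latent Hilbert spaces, it holds outside the zero set of a polynomial in the latent states and mechanisms that does not vanish on all of them.*

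The competing model need not be generic. It may have other common-cause maps and latent systems of any finite dimension. Since latent states and mechanisms range over a convex set, the exceptional sets have measure zero, and finitely many of them can be avoided at once.

A type is *admissible* for scheme (P) if all $J_v$ and $H_e$ have dimension at least two. It is admissible for scheme (B) if, in addition, all $H_e$ have dimension at least three.

## 4 Witnesses

▶ **Example 6.** Take the bow $x\to y$, $x\leftrightarrow y$, and add an arrow $x\to z$. Suppose for the moment that the common-cause map at $x$ is known. For $b$ on $H_{x\to y}$ and $k$ on $H_{x\to z}$, the probe $1\otimes bk+bk\otimes1$ is available in scheme (P). With observables $a_y$ and $a_z$ at the other loci, its value is
$$\tau\big(Q_y(a_y)b\big)\,\tau\big(Q_z(a_z)k\big)+\tau\big(Q_{\{x,y\}}(bk,a_y)\big)\,\tau\big(Q_z(a_z)\big).$$
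The first term contains the causal effect of $x$ on $y$, and the second contains the confounding. If the mechanism of $z$ is not constant, we can choose $a_z$ and $k$ with $\tau(Q_z(a_z))=0$ and $\tau(Q_z(a_z)k)\ne0$. Only the causal effect then remains.

The example uses the fact that $z$ lies outside the district of $x$. Districts can also be made smaller, because the probe $1\otimes1$ in effect deletes a vertex from the graph. The next definition combines these two operations. Its set $U$ contains the loci whose inputs are still being read, and $O$ contains those whose outputs we have learned to control.

▶ **Definition 7.** *A* witness *for $v$ in $U$, where $v\in U$, is a child of $v$ that lies in a different district of $U$. Let $\mathrm{wit}(U)$ be the set of vertices that have a witness in $U$. A pair $(U,O)$ of subsets of $V$ is* reachable *if it can be obtained from $(V,\emptyset)$ by the following moves:*

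1. *remove vertices from $U$ or from $O$;*
2. *add to $O$ a vertex of $\mathrm{wit}(U)$.*

The word "reachable" is borrowed from the classical theory of fixing [14], whose moves are different.

For a query $(X,Y)$, let $A$ consist of $Y$ and its ancestors in the graph with $X$ deleted. For each district $D$ of $A$, put
$$O_D=\mathrm{pa}(D)\setminus(D\setminus Y).$$

▶ **Definition 8.** *The query satisfies the* witness criterion *if $(D,O_D)$ is reachable for every district $D$ of $A$.*

## 5 Identification

▶ **Theorem 9.** *Fix a graph, a scheme (P) or (B), a type admissible for that scheme, and a query.*

1. *If the query satisfies the witness criterion, it is identified at almost every model.*
2. *Otherwise, for almost every model there is a second model with the same type, the same common-cause maps, and the same data for all projective measurements, but a different value of the query.*

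The proof is in Appendix A. Part 1 recovers the needed parts of the unknown common-cause maps from the data and then uses many witnesses simultaneously. Part 2 constructs coordinates on the set of combs such that the data depend only on coordinates indexed by reachable pairs.

In case 1 we call the query *generically identifiable*. The corollaries below assume an admissible type.

▶ **Corollary 10.** *The entire comb is generically identifiable if and only if every vertex that has a child has one outside its own district of $V$.*

**Proof.** Here $A=V$ and $O_D=\mathrm{pa}(D)$. Under the stated condition, $\mathrm{pa}(D)\subseteq\mathrm{wit}(V)$, so the criterion holds. Conversely, suppose $v\in D$ has children and all of them lie in $D$. Then $v\in O_D$, but $v$ has no witness in any $U\supseteq D$. ◀

▶ **Corollary 11.** *If the effect of $X$ on a single vertex $y$ is classically identifiable from passive observation, then $(X,\{y\})$ is generically identifiable. The converse fails.*

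**Proof.** Since $y$ has no child in $A$, we have $O_D=\mathrm{pa}(D)\setminus D$. A vertex $x\in O_D$ with a sibling in $D$ would have to lie in $X$. Then $D\subset D\cup\{x\}$ would form a hedge, and the effect would not be classically identifiable [16]. So $D$ is a district of $D\cup O_D$, which gives $O_D\subseteq\mathrm{wit}(D\cup O_D)$ and hence the criterion. The graph of Example 6 contains a hedge but satisfies Corollary 10. ◀

The bare bow fails the criterion. Adding an instrumental variable $z\to x$ does not help, although adding $x\to z$ does.

▶ **Theorem 12.** *Deciding the witness criterion is NP-complete, even when $Y$ is a single vertex.*

**Proof.** Removals from $O$ can be postponed to the end, so a reachable pair is reached in at most $2|V|+1$ moves. The problem is therefore in NP.

Given a 3-CNF formula, create a vertex $y$. For each variable, create a vertex $x_i$ with two children, named by the two literals of that variable. For each clause, create a vertex $s_j$ with a child $c_{j,\ell}$ for each literal $\ell$ in the clause. Let $X$ consist of all $x_i$ and $s_j$, and add
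$$v\to y\ \text{ and }\ v\leftrightarrow y\quad(v\in X),\qquad s_j\leftrightarrow\ell\quad(\text{all }j\text{, all literals }\ell),\qquad c_{j,\ell}\leftrightarrow\bar\ell.$$
For $Y=\{y\}$, the criterion asks whether $(\{y\},X)$ is reachable.

Given a satisfying assignment, remove the false literals from $U$. Each $s_j$ now has a witness $c_{j,\ell}$ with $\ell$ true, so add every $s_j$ to $O$. Then remove all $s_j$ and $c_{j,\ell}$ from $U$. Each $x_i$ now has its true literal as a witness, so add every $x_i$ to $O$. Finally shrink $U$ to $\{y\}$.

Conversely, take a sequence of moves that reaches $(\{y\},X)$. The vertex $y$ stays in $U$ throughout and never witnesses a vertex of $X$. For each $x_i$, declare true one literal that witnesses its addition to $O$. At that moment no $s_j$ is in $U$, because of the path $x_i\leftrightarrow y\leftrightarrow s_j\leftrightarrow\ell$. So every $s_j$ was added to $O$ earlier, while all true literals were still in $U$. If its witness was $c_{j,\ell}$, the path $s_j\leftrightarrow\bar\ell\leftrightarrow c_{j,\ell}$ shows that $\bar\ell$ had already been removed. Hence $\ell$ is true. ◀

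The last example shows why admissibility involves the discarded factors.

▶ **Example 13.** The graph with $u\to c\to y$, $u\to y$, and $u\leftrightarrow y$ satisfies the condition of Corollary 10. Let $J_c$ be trivial, so that $H_c=H_{c\to y}$. Write $H_u=I\otimes N$ with $N=H_{u\to c}$. Choose linearly independent traceless $s,s'\in\mathcal L(H_{u\to y})$ and a nonzero traceless $j\in\mathcal L(H_y)$, and put $\gamma(a,b)=\tau(as)\tau(bs')-\tau(as')\tau(bs)$.

At any strictly positive model, Lemma 20 below lets us perturb $Q_{\{u,y\}}$ so that $W$ changes, on product probes, by a small nonzero multiple of
$$\gamma(a_u^I,b_u^I)\;\tau\big(Q_c(b_c)\,a_u^N\big)\;\tau\big(Q_c(a_c)\,b_u^N\big)\;\tau(ja_y)\,\tau(b_y).$$
Whenever $a_c=b_c$, this expression is antisymmetric under exchanging $a_u$ and $b_u$. So the comb changes and the data do not.

## 6 Conclusion

For admissible types, generic identification from projective measurements is decided by the witness criterion. The absence of copying, which makes quantum common causes hard to define, is useful here. Different children receive different subsystems, and a probe acting jointly on those subsystems lets one child reveal the influence on another.

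Several questions remain open. We have not characterized identifiability at every strictly positive model, nor treated unknown wire dimensions, trivial discarded factors, or latent vertices with parents. We also give no bounds on the number of trials needed.

## A Identifiability proofs

All models in this appendix have the same graph and type. Fix a topological order of $V$.

### A.1 Views

▶ **Definition 14.** *The* view *$\langle U,O\rangle$ of a model is the restriction of $W$ to the following probes.*

| | $v\in O$ | $v\notin O$ |
|---|---|---|
| $v\in U$ | all probes | $\mathcal P_v$ |
| $v\notin U$ | $1\otimes\mathcal L(H_v)$ | $1\otimes1$ |

The data are the view $\langle V,\emptyset\rangle$. By Proposition 2, shrinking $U$ or $O$ restricts the view.

An arrow is *crossing* for $(U,O)$ if its head lies in a district $C$ of $U$ and its tail lies in $(U\cup O)\setminus C$. Write $H_v=I_v\otimes N_v$, where $N_v$ is the product of the crossing arrows out of $v$. The factor $I_v$ contains $J_v$. A vertex of $U$ is the tail of a crossing arrow exactly when it lies in $\mathrm{wit}(U)$.

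By (Q1), the operator $Q_C$ of a district acts only on the $I_v$ with $v\in C$, on the crossing arrows into $C$, and on arrows from outside $U\cup O$. In the view, arrows of the last kind are maximally mixed.

Two models are *aligned* on $(U,O)$ if, for each crossing arrow $e$ out of a vertex $v$, they embed $L(H_e)$ as the same subalgebra of $L(H_v)$. They then share the decompositions $I_v\otimes N_v$.

▶ **Lemma 15.** *Let two models be aligned on $(U,O)$, and put $O'=O\cup\mathrm{wit}(U)$. If their views $\langle C,O'\rangle$ agree for every district $C$ of $U$, then so do their views $\langle U,O'\rangle$.*

**Proof.** By linearity, at $v\in O'$ it suffices to use probes $a_v\otimes b_v$ in which $b_v$ is a product of an operator $b_v^I$ on $I_v$ and one operator per crossing arrow. A vertex of $U\setminus O'$ has no crossing arrow out of it, so its probe involves only the operator $Q_C$ of its own district. By (Q3), the value (1) is then a product of one value of each view $\langle C,O'\rangle$ and the constants $\tau(b_v^I)$ for $v\in O'\setminus U$. ◀

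### A.2 Sufficiency

▶ **Definition 16.** *Let $S$ be a set of vertices. A family $\mathcal K$ of operators on $\bigotimes_{v\in S}N_v$ is* separating *if the only operator $\Delta$ on $\bigotimes_{v\in S}(H_v\otimes I_v)$ with*
$$\Delta\otimes K\perp\bigotimes_{v\in S}\mathcal P_v\qquad\text{for all }K\in\mathcal K$$
*is $\Delta=0$. Here $\Delta\otimes K$ acts on $\bigotimes_{v\in S}(H_v\otimes H_v)$, and orthogonality refers to the trace inner product.*

This is the injectivity of a linear map. It depends only on the span of $\mathcal K$ and survives small perturbations of a finite family. It is also preserved by tensor products of families on disjoint sets of vertices.

A *setting* $t$ for $(U,O)$ assigns to each $v\in U\cup O$ an operator $t_v$ that is a product of pure operators, one on $I_v$ and one on each crossing arrow out of $v$. Put $t_v=1$ at all other vertices. For a district $C$ of $U$, let $S=C\cap\mathrm{wit}(U)$ and define
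$$K_C(\alpha,\beta)=\tau_{V\setminus C}\Big(Q_{U\setminus C}(t)\bigotimes_{v\notin C}t_v\Big).\tag{2}$$
This operator acts on $\bigotimes_{v\in S}N_v$. It depends only on the pure factors of $t$ at vertices outside $C$. We write $\alpha$ for those on crossing arrows into $C$, and $\beta$ for the rest.

▶ **Definition 17.** *A strictly positive model is* regular *if it satisfies the following conditions.*

- **(R1)** *For each arrow $e:v\to c$, the operators $\tau_{V\setminus\{v\}}Q_c(a)$, with $a\in\mathcal L(H_c)$, generate the algebra $L(H_e)$.*
- **(R2)** *For all $U$, $O$, and districts $C$ of $U$, there is an $\alpha$ such that $\{K_C(\alpha,\beta)\}_\beta$ is separating.*

▶ **Lemma 18.** *For an admissible type, almost every model is regular.*

**Proof.** Strict positivity is the nonvanishing of determinants. There are finitely many instances of (R1) and (R2). Once an instance holds at one model, it is certified by a nonzero minor that is polynomial in the mechanisms and latent states: fix finitely many words in (R1), or one $\alpha$ and finitely many $\beta$ in (R2). It therefore suffices to give one model for each instance.

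Choose $\tau$-orthonormal traceless $j_1,j_2\in\mathcal L(J_c)$. We use mechanisms that ignore the latent systems and have adjoints
$$a\longmapsto\tau(a)1+\varepsilon\,\tau(aj_1)K_{c,1}+\varepsilon\,\tau(aj_2)K_{c,2}.\tag{3}$$
For any Hermitian $K_{c,i}$ on the arrows into $c$ and small $\varepsilon>0$, this map is unital and completely positive. For (R1), take two Hermitian generators of $L(H_e)$.

For (R2), choose a witness for each $v\in S$, and let $S_c$ be the set of vertices that chose $c$. If $S_c\neq\emptyset$, Lemma 23(a) gives a separating pair $K_{c,1},K_{c,2}$ for $S_c$ that acts on the arrows from $S_c$ to $c$. At all other vertices take $K_{c,i}=0$. Then
$$K_C(\alpha,\beta)=\bigotimes_{c:\,S_c\neq\emptyset}\big(1+\varepsilon\,\tau(t_cj_1)K_{c,1}+\varepsilon\,\tau(t_cj_2)K_{c,2}\big).$$
The coefficients $\tau(t_cj_i)$ depend only on the factor of $t_c$ on $I_c$, which belongs to $\beta$. Pure operators span $\mathcal L(I_c)$, so the span of the family contains every $\bigotimes_cK_{c,i_c}$. It is therefore separating. If $S=\emptyset$, then $K_C=1$ and the condition is trivial. ◀

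▶ **Lemma 19.** *Let $M$ be regular, and let $M'$ be any model with the same view $\langle U,O\rangle$. Then the two are aligned on $(U,O)$ and have the same view $\langle U,O\cup\mathrm{wit}(U)\rangle$.*

**Proof.** *Alignment.* Let $e:v\to c$ be crossing, let $t_v$ and $t_c$ be arbitrary pure operators, and use $1\otimes1$ away from $v$ and $c$. If $v\notin U$, the probes $1\otimes t_v$ and $t_c\otimes t_c$ give $\tau(Q_c(t_c)t_v)$. If $v\in U$, then $v$ and $c$ are not siblings, and the probes $t_v\otimes t_v$ and $t_c\otimes t_c$ give
$$\tau\big(Q_v(t_v)\big)\,\tau\big(Q_c(t_c)t_v\big).$$
The first factor is itself a value of the view, obtained with $1\otimes1$ at $c$, and it is positive because $M$ is strictly positive.

In either case the models agree on $\tau(Q_c(t_c)t_v)$, and hence on the operators in (R1). These operators generate the copy of $L(H_e)$ in $M$ and lie in the copy in $M'$. The two copies have equal dimension, so they coincide.

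*The operators $K_C$.* This step adapts the factorization of Tian and Pearl [17]. Fix a setting $t$, and for $B\subseteq U$ put $p(B)=\tau(Q_B(t)\bigotimes_vt_v)$.

Let $B$ be an initial segment of $U$. Then $Q_B$ acts trivially on $H_v$ for $v\in U\setminus B$. So $p(B)$ is the value of the view at the probes $t_v\otimes t_v$ on $B$, $1\otimes t_v$ on $O\setminus U$, and $1\otimes1$ elsewhere. It is positive for $M$, and has the same value for $M'$.

Since $t$ is a product, (Q3) gives $p(B)=\prod_Cp(B\cap C)$ in both models. Telescoping yields
$$p(C)=\prod_{v\in C}\frac{p(\{u\in U:u\le v\})}{p(\{u\in U:u<v\})},$$
so the models agree on every $p(C)$. Now pair (2) with the pure factors of $t$ on the crossing arrows out of $C$. The result is $\prod_{C'\ne C}p(C')$. Such products of pure operators span, so the models agree on $K_C(\alpha,\beta)$.

*The vertices with witnesses.* Fix a district $C$, and fix probes at $C\setminus S$ allowed by the view. Prepare $\alpha$ on the crossing arrows into $C$, and maximally mixed states on arrows from outside $U\cup O$. Then $Q_C$ defines a functional of the operators $a_v\in\mathcal L(H_v)$ and $b_v^I\in\mathcal L(I_v)$ for $v\in S$. Let the operator $\Delta_\alpha$ represent the difference of these functionals between $M$ and $M'$. It is multilinear in the factors of $\alpha$ and does not depend on $\beta$.

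Use the probes $t_v\otimes t_v$ on $U\setminus C$ and $1\otimes t_v$ on $O\setminus U$. By (Q3) and the previous step, equality of the views gives
$$\Delta_\alpha\otimes K_C(\alpha,\beta)\perp\bigotimes_{v\in S}\mathcal P_v\qquad\text{for all }\alpha,\beta.$$
By (R2) and continuity, the family $\{K_C(\alpha,\beta)\}_\beta$ is separating for all $\alpha$ in a nonempty open set. Thus $\Delta_\alpha=0$ on that set. A nonempty open set of pure operators spans the Hermitian operators, so $\Delta_\alpha=0$ for arbitrary Hermitian factors $\alpha$.

This says that the views $\langle C,O\cup\mathrm{wit}(U)\rangle$ agree. Lemma 15 completes the proof. ◀

**Proof of Theorem 9(1).** Let $M$ be regular and let $M'$ have the same data. By Lemma 19, their views agree at every reachable pair, and in particular at every $(D,O_D)$. An arrow that is crossing for $(A,X)$ is crossing for some $(D,O_D)$. So the same lemma shows that the models are aligned on $(A,X)$. We use the corresponding decompositions $I_v\otimes N_v$.

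First replace the identity channels outside $A\cup X$ by $1\otimes1$, in reverse topological order. This does not change the value of the query. Indeed, when $v$ is treated, none of its children lies in $A$, so all of them have $a=1$. By (Q1) and (Q2), only the term $1\otimes1$ of $\sum_\sigma\sigma\otimes\sigma$ then contributes, for a basis containing $1$.

At $v\in A\setminus Y$, write the identity channel as $\mathrm{id}_{I_v}\otimes\sum_nn\otimes n$, with $n$ in a product basis for the crossing arrows. At $X\cup Y$, take each $b_v$ to be a product over $I_v$ and the crossing arrows. By (Q3), the value of the query becomes a sum of products with one factor for each district $D$. Up to a constant, that factor evaluates $Q_D$ on the following probes.

- At $O_D$, the probes are allowed by $\langle D,O_D\rangle$. Outside $D\cup O_D$ they are $1\otimes1$.
- At $v\in(D\cap Y)\setminus O_D$, the probe is $a\otimes1$. Since $Q_D$ acts trivially on $H_v$, it can be replaced by a linear combination of probes $t\otimes t$ with $t$ pure.
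- At $v\in D\setminus Y$, the probe is $\mathrm{id}_{I_v}\otimes(n\otimes1)$. If $N_v$ is trivial, this is the identity channel. Otherwise, since $Q_D$ acts trivially on $N_v$, Lemma 23(b) replaces it by an element of $\mathcal P_v$.

Each factor is thus a value of $\langle D,O_D\rangle$, and the two models agree on the query. Lemma 18 finishes the proof. ◀

### A.3 Necessity

We work in scheme (P) and fix the common-cause maps. On every $H_e$ and $J_v$, choose a $\tau$-orthonormal Hermitian basis containing $1$. Their products form a basis $\Sigma_v$ of $\mathcal L(H_v)$.

A *labelling* $\omega$ assigns a pair $a_v,b_v\in\Sigma_v$ to each vertex, and $w(\omega)$ denotes the corresponding value (1). The *support* of $\omega$ is $\{v:a_v\ne1\}$. An element of $\Sigma_v$ is *$B$-live* if its non-identity factors all lie on arrows into $B$. A labelling with support $B$ is *valid* if every $b_v$ is $B$-live.

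The restriction $\omega|_C$ keeps the $a_v$ with $v\in C$ and the factors of the $b_v$ on arrows into $C$. It sets everything else to $1$. By (Q1)–(Q3),
$$w(\omega)=\begin{cases}\prod_Cw(\omega|_C)&\text{if }\omega\text{ is valid},\\0&\text{otherwise},\end{cases}\tag{4}$$
where $C$ runs over the districts of the support.

Let $\Omega$ be the set of valid labellings with connected support. The vector $q=(w(\omega))_{\omega\in\Omega}$ determines the comb. It is an analogue of the connected-set parameters of [5]. The next lemma shows that its entries can be varied freely. The use of parities along a tree follows the classical constructions in [16, 6].

▶ **Lemma 20.** *Let $q$ belong to a strictly positive model of any type. Every vector close enough to $q$ belongs to a model with the same type and common-cause maps.*

**Proof.** For each $\omega\in\Omega$, with support $B$, choose a spanning tree of bidirected edges on $B$. Give the two ends of each tree edge a shared uniform random sign, independently for all edges and all $\omega$. Let $\lambda_{\omega,v}$ be the product of the signs that $v$ holds for $\omega$.

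Given $r\in\mathbb R^\Omega$, choose reals $r_{\omega,v}$, for $v\in B$, of modulus $|r_\omega|^{1/|B|}$ and with product $r_\omega$. Add to the adjoint mechanism of $v$ the map
$$a\longmapsto\sum_{\omega}r_{\omega,v}\,\lambda_{\omega,v}\,\tau(a\,a_v^\omega)\,b^\omega_{\to v}.$$
The sum is over those $\omega\in\Omega$ whose support contains $v$, and $b^\omega_{\to v}$ is the product of the $b$-labels of $\omega$ on the arrows into $v$. The added map preserves Hermiticity and annihilates $1$. By strict positivity, the mechanism remains a channel for all values of the signs when $r$ is small.

Expand the new value $q'(\omega)$, letting each vertex of the support select either its old mechanism or a summand $\omega'$. On averaging over the signs, a term vanishes unless each $\omega'$ is selected by all of its support or by none of it. Orthonormality then forces each selected $\omega'$ to be a restriction of $\omega$. Hence
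$$q'(\omega)=q(\omega)+r_\omega+f_\omega(r),$$
where $f_\omega$ is a polynomial without constant term in the $r_{\omega'}$ of strictly smaller support. This triangular map has a polynomial inverse and sends $0$ to $q$. ◀

For every $B$ and $v$, fix a total order $\prec_B$ on $\Sigma_v$ in which the elements that are not $B$-live come first and $1$ comes last. For $\omega\in\Omega$ with support $B$, define its ascents and descents by
$$\mathrm{Asc}(\omega)=\{v:a_v\prec_Bb_v\},\qquad\mathrm{Des}(\omega)=\{v:a_v\succ_Bb_v\}.$$
Let $\omega^T$ be obtained by exchanging $a_v$ and $b_v$ at every $v\in T$, and put
$$\theta(\omega)=\sum_{T\subseteq\mathrm{Asc}(\omega)}w(\omega^T).\tag{5}$$
Call $\omega$ *visible* if $(B,\mathrm{Des}(\omega))$ is reachable.

▶ **Lemma 21.** *Equations (4) and (5) define a bijection $q\mapsto\theta$ of $\mathbb R^\Omega$ with polynomial inverse. Suppose a single coordinate $\theta(\omega_0)$ is increased by $\eta$, where $\omega_0$ has support $D$. Then $q(\omega_0)$ increases by $\eta$. Any other entry $q(\omega)$ that changes has support containing $D$, and if its support equals $D$, then $\omega=\omega_0^T$ for some $T\subseteq D$.*

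**Proof.** Ascents lie in the support $B$, because $1$ comes last. So every term of (5) has support contained in $B$. A term with $T\ne\emptyset$ and support $B$ is either zero or an entry of $q$ with fewer ascents. A term with smaller support is a polynomial in entries of $q$ whose supports are proper subsets of $B$.

The system is therefore triangular with unit diagonal, ordered first by inclusion of supports and then by number of ascents. At a fixed support it is linear, and it couples only labellings related by exchanges within that support. All the claims follow. ◀

▶ **Lemma 22.** *If two models have the same common-cause maps and agree on $\theta(\omega)$ for every visible $\omega$, then their views agree at every reachable pair. In particular, they have the same data.*

**Proof.** Let $(U,O)$ be reachable, and use induction on $|U|$. For $U=\emptyset$, the view does not depend on the model. If $U$ has several districts $C$, each pair $(C,O\cup\mathrm{wit}(U))$ is reachable, so the induction hypothesis and Lemma 15 apply.

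Suppose $U$ is connected, and use $\prec_U$ to define the ascents and descents of all labellings. By Proposition 2, the probes allowed at $v$ are spanned by three kinds of tensor, with $a,b\in\Sigma_v$ and with $a=1$ if $v\notin U$:

- $a\otimes b+b\otimes a$ with $a\prec_Ub$;
- $a\otimes a$;
- $a\otimes b$ with $a\succ_Ub$, allowed only if $v\in O$.

So the view is determined by the sums (5) for labellings $\omega$ with support $B\subseteq U$ and $\mathrm{Des}(\omega)\subseteq O$. There are three cases.

If $B\ne U$, the sum is a value of the view $\langle B,O\rangle$, and the induction hypothesis applies.

If $B=U$ and $\omega$ is not valid, some $b_v$ is not $U$-live. If this $v$ is an ascent, then $a_v$ is not $U$-live either, by the choice of order. So every term is invalid and the sum is zero.

If $B=U$ and $\omega$ is valid, the sum is $\theta(\omega)$. The labelling is visible because $\mathrm{Des}(\omega)\subseteq O$. ◀

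**Proof of Theorem 9(2).** Let $D$ be a district of $A$ such that $(D,O_D)$ is not reachable. We construct a coordinate that is not visible and on which the query depends.

Choose distinct non-identity basis elements $s_e,s'_e$ on each arrow, and a non-identity basis element $j_v$ on each $J_v$. Define a labelling $\omega^*$ by
$$b_v=\bigotimes_{e:\,v\to A}s_e,\qquad a_v=\begin{cases}1&v\in X,\\ \bigotimes_{e:\,v\to D}s'_e&v\in D\cap O_D,\\ j_v&v\in Y\setminus(D\cap O_D),\\ b_v&v\notin X\cup Y.\end{cases}$$
The cases are disjoint because $D\cap O_D\subseteq Y$. A vertex outside $X\cup Y$ lies in $A$ exactly when it has a child in $A$. So $\omega^*$ is valid and has support $A$.

Put $\omega_0=\omega^*|_D\in\Omega$. Every vertex of $O_D\setminus D$ is a descent of $\omega_0$, since there $a_v=1\ne b_v$. At $v\in D\cap O_D$, interchange the names $s_e$ and $s'_e$ on the arrows from $v$ into $D$ if necessary, so that $v$ is a descent too. Then $\mathrm{Des}(\omega_0)\supseteq O_D$, and $\omega_0$ is not visible.

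Start from a strictly positive model and increase $\theta(\omega_0)$ by a small $\eta\ne0$. By Lemmas 20 and 21, the result belongs to a model with the same type and common-cause maps. By Lemma 22, it has the same data.

Consider the entry $\Gamma=\sum_\omega w(\omega)$ of the query, where $\omega$ runs over the labellings that agree with $\omega^*$ on $X\cup Y$ and have $a_v=b_v$ elsewhere. In a valid term, the support avoids $X$, and each of its vertices outside $Y$ has a child in the support. The support is therefore contained in $A$, and any of its districts that contains $D$ equals $D$. By (4) and Lemma 21, a term can change only if $D$ is a district of its support and $\omega|_D=\omega_0^T$ for some $T\subseteq D$.

At $v\in D\setminus Y$, either the two labels of $\omega_0$ are equal or $a_v$ is not $D$-live. An exchange there has no effect or destroys validity. At $v\in D\cap Y$, the labels of $\omega|_D$ are fixed to be those of $\omega_0$. So a term can change only if $\omega|_D=\omega_0$. It follows that $\Gamma$ changes by $\eta g$, where
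$$g=\sum_{\omega}\ \prod_{C\ne D}q(\omega|_C).$$
Here $\omega$ runs over the valid terms of $\Gamma$ with $\omega|_D=\omega_0$, and $C$ over the districts of its support. The sum includes $\omega^*$.

The quantity $g$ is a polynomial in the mechanisms and latent states of the original model. To see that it is not identically zero, let each mechanism ignore the latent systems. Let its adjoint fix $1$ and send every other element of $\Sigma_v$ to $\varepsilon$ times the sum of all product basis elements on the arrows into $v$. For small $\varepsilon>0$ this defines a model, and $q(\omega)=\varepsilon^{|B|}$ for every $\omega\in\Omega$ with support $B$. Thus $g>0$ at this model.

Almost every model is therefore strictly positive with $g\ne0$, and at every such model the perturbation changes the query. ◀

## B Separating families

Several vertices may share one witness of small dimension. The following lemma shows that two operators suffice, however many vertices share it.

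▶ **Lemma 23.** *For each $v$ in a finite set $S$, let $H_v=I_v\otimes N_v$, and let $H_{e_v}$ be a tensor factor of $N_v$. Assume it has dimension at least two in scheme (P), or at least three in scheme (B).*

- **(a)** *There is a separating pair of Hermitian operators acting only on $\bigotimes_{v\in S}H_{e_v}$.*
- **(b)** *For $v\in S$ and $n\in\mathcal L(N_v)$, some element of $\mathcal P_v$ has the same partial trace over the second copy of $N_v$ as $\mathrm{id}_{I_v}\otimes(n\otimes1)$.*

**Proof.** On $H_v\otimes H_v$ we have $\Pi_\pm=\Pi^I_+\Pi^N_\pm+\Pi^I_-\Pi^N_\mp$. Choose a basis of $L(I_v\otimes I_v)$ in which each element satisfies $x_v=\Pi^I_{\epsilon_v}x_v\Pi^I_{\epsilon'_v}$ for some signs $\epsilon_v,\epsilon'_v$. Expand $\Delta=\sum_xx\otimes\delta_x$, with $x=\bigotimes_vx_v$ and $\delta_x\in\bigotimes_vL(N_v)$.

By Proposition 2, the condition $\Delta\otimes K\perp\bigotimes_v\mathcal P_v$ implies
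$$\Big(\bigotimes_v\pi_v\Big)(\delta_x\otimes K)=0\qquad\text{for every }x,\tag{6}$$
where $\pi_v$ acts on $L(N_v\otimes N_v)$ by
$$\pi_v(m)=\tfrac12\big(m+\epsilon_v\epsilon'_v\,\mathsf Fm\mathsf F\big)\ \text{ in (P)},\qquad\pi_v(m)=\Pi^N_{\epsilon_v}\,m\,\Pi^N_{\epsilon'_v}\ \text{ in (B)}.$$
Call $v$ *even* if $\epsilon_v=\epsilon'_v$, and *odd* otherwise.

For a fixed sign pattern, the pairs $(K_1,K_2)$ for which (6) forces $\delta_x=0$ form a Zariski-open set. There are finitely many patterns, so for (a) it suffices to find one pair for each. We build it as a tensor product of pieces on which the map in (6) is injective.

*Even vertices.* Use the factor $1$ in both $K_1$ and $K_2$. In (P), the map is $\delta\mapsto\frac12(\delta\otimes1+1\otimes\delta)$, which is injective. In (B), the partial trace of $\Pi_\pm(\delta\otimes1)\Pi_\pm$ over the second factor is
$$\tfrac14\big((\dim N_v\pm2)\,\delta+\mathrm{tr}(\delta)\,1\big).$$
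This determines $\delta$, because $\dim N_v\ge3$.

*Odd vertices in (P).* Here $\pi_v(\delta\otimes k)=\delta\wedge k$, the antisymmetrized tensor product. At each odd vertex, choose linearly independent $k_1,k_2,k_3\in\mathcal L(H_{e_v})$. Group the odd vertices into pairs, with at most one left over.

At a leftover vertex, use $k_1$ in $K_1$ and $k_2$ in $K_2$. The map $\delta\mapsto(\delta\wedge k_1,\delta\wedge k_2)$ is injective.

On a pair, use $h=\sum_{l=1}^3k_l\otimes k'_l$ in both $K_1$ and $K_2$. The resulting map is a Kulkarni–Nomizu product (compare [11]), and we check its injectivity directly. Extend the $k_l$ and the $k'_l$ to bases. An element $\delta$ of the kernel satisfies
$$\delta_{ii'}h_{ll'}-\delta_{li'}h_{il'}-\delta_{il'}h_{li'}+\delta_{ll'}h_{ii'}=0.$$
Taking $l=l'\in\{1,2,3\}\setminus\{i,i'\}$ gives $\delta_{ii'}=-h_{ii'}\delta_{ll}$. So only $\delta_{11},\delta_{22},\delta_{33}$ can be nonzero, and any two of them sum to zero. Hence $\delta=0$.

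*Odd vertices in (B).* Use the same construction, with $k_1,k_2,k_3$ mutually orthogonal nonzero projections. If $\pi_v(m)=\Pi_-m\Pi_+$, then
$$\pi_v(\delta\otimes k)(\xi\otimes\xi)=\delta\xi\wedge k\xi\qquad(\xi\in N_v).$$
For the opposite signs, the same identity holds with row vectors. For $\xi$ in a dense set, the three vectors $k_l\xi$ are linearly independent. The two injectivity arguments above then apply to these vectors. They show that the contraction of a kernel element $\delta$ with $\xi$, or with one such vector at each vertex of a pair, vanishes. By density, $\delta=0$.

A tensor product of injective maps is injective, so (a) follows.

For (b), take $S=\{v\}$ and suppose $\Delta\otimes1\perp\mathcal P_v$. The even case shows that $\delta_x=0$ for every even $x$. The operator $\mathrm{id}_{I_v}$ is a multiple of $\Pi^I_+-\Pi^I_-$, so it is orthogonal to every odd $x$. Thus $\Delta\perp\mathrm{id}_{I_v}\otimes n$. Every operator orthogonal to the partial trace of $\mathcal P_v$ is therefore orthogonal to $\mathrm{id}_{I_v}\otimes n$, which proves (b). ◀
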